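# A Simpler Proof of the Hessian Rank Constraint for Nonlinear Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the latent variables that link two groups of measurements is a basic step in latent causal discovery. The Hessian Rank Constraint (HRC) of Li et al. (2026) states that, when the conditional scores are affine in the latent variables and non-degenerate, this number equals the rank of the cross-Hessian of the observed log-density. The existing proof differentiates the latent marginalization to second order and evaluates the result as a posterior covariance of scores. We give a proof that needs neither step. Specifically, affine scores force the log-density to have the form $f(a)+g(b)+K(S(a)+T(b))$, where $S$ and $T$ have the dimension of the latent separator. The rank then follows from the chain rule and the inequality $\cosh x\ge 1+x^2/2$. This proves the theorem at full strength and removes its hypotheses on differentiation under the integral and on posterior moments.

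## 1 Introduction

Learning causal relations among unobserved variables requires features of the observed distribution that reveal those variables. In linear models, the standard feature is the rank of a cross-covariance matrix. It has a graphical characterization (Sullivant et al., 2010) and underlies many discovery algorithms (Silva et al., 2006; Kummerfeld and Ramsey, 2016; Huang et al., 2022).

Nonlinear models need other tools. Kong et al. (2023) and Prashant et al. (2025) treat hierarchical models under additional functional assumptions. More recently, Li et al. (2026) replaced the cross-covariance by the cross-Hessian of the log-density. Their main result, Theorem 2 of that paper, identifies its rank with the size of a minimum latent d-separator. Their proof, the only one we know, derives the score-covariance identity of Louis (1982) and then substitutes the affine scores. It therefore moves three derivatives inside an integral and assumes finite posterior second moments. Appendix A discusses further related work.

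In this paper, we integrate the hypothesis on the scores first. The result is a continuous version of the Dutch identity of Holland (1990): the two groups interact only through one function $K$ of a sum of log-likelihood ratios. We never compute a derivative of $K$ from its defining integral. Its smoothness is inherited from the observed density, and a one-line inequality shows that its Hessian is invertible. The only outside tools are from multivariable calculus.

## 2 Preliminary

Consider a structural causal model with independent noises on a directed acyclic graph with latent nodes $\mathcal L$ and observed nodes $\mathcal X$. Let $A,B\subseteq\mathcal X$ be disjoint groups, taking values in open subsets of $\mathbb R^{|A|}$ and $\mathbb R^{|B|}$. Let $\mathcal Z\subseteq\mathcal L$ d-separate them, put $d=|\mathcal Z|$, and let $Z$ be the corresponding random vector, with values in a set $D\subseteq\mathbb R^d$.

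The graph enters only through the Markov property, which gives
$$
p(a,b)=\int_D p(a\mid z)\,p(b\mid z)\,P_Z(\mathrm dz). \tag{1}
$$
The cross-Hessian is the $|A|\times|B|$ matrix
$$
\mathbf H_{A,B}(a,b)=\nabla_a\nabla_b^\top\log p(a,b).
$$
Li et al. define $\operatorname{rank}(\mathbf H_{A,B})$ as the largest rank of this matrix outside a $P_{A,B}$-null set. Our statements are pointwise and so imply theirs. We call $Z$ *full-dimensional* if there is no $c\neq0$ for which $c^\top Z$ is almost surely constant.

## 3 Cross-Hessian Rank Constraint via the Chain Rule

In this section, we recall the three assumptions of Li et al. and state the two rank theorems, keeping their numbering. Theorem 1 is the upper bound and Theorem 2 is the equality. We then compare the proofs.

### 3.1 Identifiability of the Latent Dimension

**Assumption 1 (Smoothness and Integrability).**

(i) The densities $p(a,b)$, $p(a\mid z)$ and $p(b\mid z)$ are positive and $C^2$ in $a$ and $b$.

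(ii) Derivatives of (1) of order at most two may be taken inside the integral, and $\operatorname{Cov}(Z\mid A,B)$ is almost surely finite.

**Discussion:** We split the assumption because our proof of Theorem 2 uses only part (i). Li et al. also require a positive joint density for $(A,B,Z)$, which we do not need.

**Assumption 2 (Affine Derivatives).** There are vectors $\mathbf u_A(a),\mathbf u_B(b)$ and matrices $\mathbf V_A(a)\in\mathbb R^{|A|\times d}$, $\mathbf V_B(b)\in\mathbb R^{|B|\times d}$ such that, for all $a$, $b$ and $z\in D$,
$$
\nabla_a\log p(a\mid z)=\mathbf u_A(a)+\mathbf V_A(a)z,\qquad
\nabla_b\log p(b\mid z)=\mathbf u_B(b)+\mathbf V_B(b)z .
$$

**Discussion:** Locally, this says that each group follows an exponential family with natural parameter $z$, and that $\mathbf V_A^\top$ and $\mathbf V_B^\top$ are the Jacobians of the sufficient statistics. For example, if $A=\Lambda Z+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\Omega)$, the statistic is $\Lambda^\top\Omega^{-1}a$. If $A=\exp(\Lambda Z+\epsilon)$, it is $\Lambda^\top\Omega^{-1}\log a$.

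**Theorem 1 (Rank Bound under Latent d-Separation).** *Let $\mathcal Z$ d-separate $A$ and $B$. Under Assumptions 1 and 2, $\operatorname{rank}\mathbf H_{A,B}(a,b)\le d$ at every point.*

**Proof sketch and discussion.** In a direction orthogonal to the columns of $\mathbf V_A(a)$, the conditional score of $A$ does not depend on $z$. Hence the marginal score in that direction does not depend on $b$. Appendix B.1 gives the proof, which uses one first-order derivative of (1) and the affine condition for $A$ alone. Equality requires a further assumption.

**Assumption 3 (Non-degeneracy).** Almost surely under $P_{A,B}$, (i) $\operatorname{Cov}(Z\mid A,B)$ is positive definite, and (ii) $\mathbf V_A(A)$ and $\mathbf V_B(B)$ have rank $d$.

**Discussion:** We use part (i) only to conclude that $Z$ is full-dimensional. That property is automatic when $Z$ has a Lebesgue density.

**Theorem 2 (Hessian Rank Constraint).** *Let $\mathcal Z$ d-separate $A$ and $B$, with $Z$ full-dimensional. Under Assumptions 1(i) and 2,*
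$$
\operatorname{rank}\mathbf H_{A,B}(a,b)=d
$$
*at every point where $\mathbf V_A(a)$ and $\mathbf V_B(b)$ have rank $d$. In particular, if Assumptions 1–3 hold for a minimum-cardinality latent d-separator $\mathcal Z^*$, and $d^*=|\mathcal Z^*|$, then*
$$
\operatorname{rank}(\mathbf H_{A,B})=d^* .
$$

**Proof sketch and discussion.** Let $S(a),T(b)\in\mathbb R^d$ collect the log-likelihood ratios of $d$ fixed latent values against a reference value, centered at the point of interest. Assumption 2 and Equation (1) give, up to a constant,
$$
\log p(a,b)=f(a)+g(b)+K\big(S(a)+T(b)\big),
$$
where $K$ is a log-Laplace transform. The components of $S$ can serve as local coordinates, so $K$ is as smooth as the densities. The chain rule yields $\mathbf H_{A,B}=\mathbf V_A\,\nabla^2K\,\mathbf V_B^\top$, and $\cosh x\ge1+x^2/2$ shows that $\nabla^2K$ is positive definite. Appendix B.2 gives the complete proof, which does not use Theorem 1.

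### 3.2 Comparison with the Score-Covariance Proof

The table lists what each proof of Theorem 2 uses before the common last step, which takes the rank of a product of three matrices.

| Ingredient | Li et al. (2026) | This paper |
|---|---|---|
| Derivatives taken inside (1) | three: $\nabla_a$, $\nabla_b$, $\nabla_a\nabla_b^\top$ | none |
| Posterior moments assumed finite | up to order two | none |
| Score-covariance identity | derived, then specialized | not used |
| Middle matrix | computed exactly | bounded below |
| Source of the factorization | centering the scores in their covariance | chain rule, after a local change of coordinates |

The original proof is also elementary, and it can be abbreviated by quoting Louis (1982) or Dytso and Cardone (2021). Those results, however, contain the same differentiation of posterior integrals and carry regularity conditions of the same kind. Our proof eliminates that computation, at the cost of one use of the inverse function theorem. It also explains the low rank: before any derivative is taken, the interaction between $A$ and $B$ already depends on only $d$ numbers.

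## 4 Application in Latent Structure Learning

Li et al. apply HRC to pure one-factor measurement models. Their Theorem 4 turns it into a test of conditional independence among latent variables, and their Theorem 5 uses this test in the PC algorithm. Those proofs use Theorem 2 only through its conclusion. Both results therefore remain valid when Assumption 1(ii) is deleted and Assumption 3(i) is replaced by full-dimensionality of the separators, with their other hypotheses unchanged.

## 5 Conclusion

We proved the Hessian Rank Constraint from an identity for the log-density itself. Affine scores make the interaction between two observed groups a function of a $d$-dimensional sum of log-likelihood ratios, and that function has a positive definite Hessian. The rank equality then follows from the chain rule, with no differentiation under the integral and no moment assumption.

# Appendix

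## A Related Works

### A.1 Exponential-family latent variable models

Holland (1990) expresses the probability of a binary response pattern through the posterior moment generating function at a reference pattern. He also proposes using second-order interactions to assess the latent dimension. Equation (3) below is his identity for continuous observations, and it is the closest antecedent of our argument.

Additive sufficient statistics for latent factors are central to Bartholomew (1984). Building sufficient statistics from log-likelihood ratios is classical (Dynkin, 1951). For two scalar variables, the cross-Hessian is the local dependence function of Holland and Wang (1987), which ignores factors of the density that involve only one variable.

### A.2 Derivatives of marginal densities

Louis (1982) expresses the Hessian of a marginal log-likelihood through posterior moments of complete-data derivatives. In exponential families, Tweedie's formula and its extensions read posterior cumulants from the marginal density (Efron, 2011; Dytso and Cardone, 2021). In one dimension, Dytso and Cardone differentiate the marginal with respect to the sufficient statistic, which is close in spirit to our Step 2. Symmetrization by an independent copy, used in Step 3, is a standard device.

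The rank theorems are due to Li et al. (2026). Our contribution is to combine these classical ideas into a proof that avoids the derivative identities and their regularity conditions.

## B Proof

### B.1 Proof of Theorem 1

Fix $a$, and let $v$ satisfy $v^\top\mathbf V_A(a)=0$. By Assumption 2,
$$
v^\top\nabla_a\,p(a\mid z)=\big(v^\top\mathbf u_A(a)\big)\,p(a\mid z)\qquad\text{for all }z\in D .
$$
Integrating against $p(b\mid z)P_Z(\mathrm dz)$ and using Assumption 1 gives $v^\top\nabla_a\log p(a,b)=v^\top\mathbf u_A(a)$. The right side does not depend on $b$, so $v^\top\mathbf H_{A,B}(a,b)=0$. Thus the left kernel of $\mathbf H_{A,B}(a,b)$ contains that of $\mathbf V_A(a)$, and
$$
\operatorname{rank}\mathbf H_{A,B}(a,b)\le\operatorname{rank}\mathbf V_A(a)\le d. \qquad\blacksquare
$$

### B.2 Proof of Theorem 2

Fix $(a_0,b_0)$ at which both slope matrices have rank $d$, and let $a,b$ range over small balls around $a_0,b_0$. Since $Z$ is full-dimensional, $D$ contains $d+1$ affinely independent points. An invertible affine change of $z$ preserves the hypotheses and $p(a,b)$, so we may take these points to be $0$ and the standard basis vectors $e_1,\dots,e_d$.

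**Step 1: Integrate the scores.** Put
$$
\ell_z(a)=\log\frac{p(a\mid z)}{p(a_0\mid z)},\qquad f=\ell_0,\qquad S=(\ell_{e_k}-\ell_0)_{k=1}^d .
$$
These functions are $C^2$ and vanish at $a_0$. By Assumption 2, $\nabla f=\mathbf u_A$ and $S$ has Jacobian $\mathbf V_A^\top$. Hence
$$
\ell_z(a)=f(a)+S(a)^\top z\qquad(z\in D), \tag{2}
$$
because both sides vanish at $a_0$ and have the same gradient. Define $g(b)$ and $T(b)$ in the same way for $B$. Substituting (2) and its analogue into (1) gives
$$
\log\frac{p(a,b)}{p(a_0,b_0)}=f(a)+g(b)+K\big(S(a)+T(b)\big),\qquad
K(\theta):=\log\int e^{\theta^\top z}\,Q(\mathrm dz). \tag{3}
$$
Here $Q(\mathrm dz)=p(a_0\mid z)\,p(b_0\mid z)\,P_Z(\mathrm dz)/p(a_0,b_0)$ is a probability measure with the same null sets as $P_Z$.

**Step 2: Apply the chain rule.** The Jacobian of $S$ at $a_0$ has rank $d$. The inverse function theorem, applied to $d$ suitable coordinates of $a$, gives a $C^2$ map $\sigma$ near $0\in\mathbb R^d$ with $\sigma(0)=a_0$ and $S(\sigma(\theta))=\theta$. At $(a,b)=(\sigma(\theta),b_0)$, Equation (3) reads
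$$
K(\theta)=\log\frac{p(\sigma(\theta),b_0)}{p(a_0,b_0)}-f(\sigma(\theta)).
$$
So $K$ is finite and $C^2$ near $0$, and the chain rule applied to (3) gives
$$
\mathbf H_{A,B}(a_0,b_0)=\mathbf V_A(a_0)\,\nabla^2K(0)\,\mathbf V_B(b_0)^\top . \tag{4}
$$

**Step 3: Show that $\nabla^2K(0)$ is positive definite.** Let $c\ne0$, draw $Z',Z''$ independently from $Q$, and put $W=c^\top(Z'-Z'')$. Then $W$ is symmetric. It is not almost surely zero, since by independence that would make $c^\top Z'$ almost surely constant, contradicting full-dimensionality. For small $t$,
$$
e^{K(tc)+K(-tc)}=\mathbb E\,e^{tW}=\mathbb E\cosh(tW)\ \ge\ 1+\tfrac12t^2\,\mathbb EW^2 .
$$
Since $K(0)=0$, the left side equals $1+t^2\,c^\top\nabla^2K(0)\,c+o(t^2)$. Therefore $c^\top\nabla^2K(0)\,c\ge\frac12\mathbb EW^2>0$.

In (4), the right factor maps onto $\mathbb R^d$, the middle factor is invertible, and the left factor is injective. The product has rank $d$, which proves the first assertion.

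For the second assertion, take $\mathcal Z=\mathcal Z^*$. If $c^\top Z$ were almost surely constant for some $c\neq0$, its conditional variance would vanish, contrary to Assumption 3(i). So $Z$ is full-dimensional, and by Assumption 3(ii) the first assertion applies at $P_{A,B}$-almost every point. $\blacksquare$

## C Limitations

Equation (2) requires exactly affine scores. For approximately affine scores, Li et al. prove a separate error bound (their Theorem 3) from the score-covariance identity, and our argument does not replace that proof. We also do not address estimation of the cross-Hessian from data.
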